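# Long-run forecasts from overfitted hidden Markov models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sparse Dirichlet prior on the transition matrix can empty the extra states of an overfitted hidden Markov model. We ask whether these states also disappear from long-run forecasts, and whether it matters where the large hyperparameter $\bar\alpha$ is placed among the small ones $\underline\alpha$. For the column, diagonal and mixture priors of van Havre et al. (2016) we obtain the exact rate, up to logarithms. Typical posterior draws have parametric accuracy under all three. The forecast from a $K$-state model, however, converges at rate $n^{-\min(1/2,\kappa)}$. Under the diagonal and mixture priors $\kappa=\frac32(K-1)\underline\alpha$, whatever $\bar\alpha$ is. Under the column prior $\kappa$ is larger by $\bar\alpha-\underline\alpha$, so $\bar\alpha\ge1/2$ restores the parametric rate. When $\underline\alpha$ is of order $1/n$, the Bayes estimate of the stationary density under the diagonal prior is inconsistent for a fixed initial distribution and consistent for the stationary one.

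## 1 Introduction

In a finite state space hidden Markov model (HMM), an unobserved Markov chain $(X_t)$ with transition matrix $Q$ selects the distribution of each observation:
$$[Y_t\mid X_t=j]\sim g_{\gamma_j},\qquad j\in\{1,\dots,K\},\quad \gamma_j\in\Gamma\subset\mathbb R^d .$$
When the number of states is unknown, one may take $K$ too large and rely on the prior to remove the surplus.

For mixtures, Rousseau and Mengersen (2011) showed that small Dirichlet hyperparameters achieve this. HMMs are harder, because the true law can be approached by chains that mix arbitrarily slowly. Gassiat and Rousseau (2014) obtained the concentration rate $n^{-(s-K(K-1+d))/(2s)}\log n$ for marginal densities, provided the hyperparameters of each row have a sum $s>K(K-1+d)$. Vernet (2015) treated nonparametric emissions. Pham et al. (2026) give recovery rates for overfitted Gaussian HMMs, for maximum likelihood based on independent short trajectories.

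Van Havre et al. (2016) proved that extra states are emptied under a *column* prior, which has a very large $\bar\alpha$ in the first column of $Q$ and a small $\underline\alpha$ elsewhere. The large value is meant to keep the chain ergodic. They also simulated a *diagonal* prior, of the kind used by Boys et al. (2000) and Fox et al. (2008), and a *mixture* of the two. They gave no theory for these alternatives.

The Bayesian results above describe events of posterior probability tending to one, whereas forecasts are posterior means. The usual passage from one to the other (Ghosal et al., 2000) needs a very small posterior tail. One-step prediction is possible without any mixing assumption (Han et al., 2024), but a long-run forecast is exposed to a further risk: a state that was never visited in the sample may hold the chain for a long time afterwards. We therefore ask whether emptied states are harmless for forecasting, and whether the three priors differ in this respect. To our knowledge neither question has been studied.

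We have two objectives. The first, in Section 2, is to find the posterior tail of the long-run error, and the exact rate of the forecast, for fixed hyperparameters. The second, in Section 3, is to treat the choice $\underline\alpha=\alpha_0/n$ that van Havre et al. recommend for practice. The proofs are in the appendices.

### 1.1 Notations and set-up

The observations $Y_{1:n}$ come from a stationary HMM with law $P^*$ and $k=K^*$ states. Its transition matrix $Q^*$ has positive entries and stationary distribution $\mu^*$. Its emission parameters $\gamma_1^*,\dots,\gamma_k^*$ are distinct points of the open set $\Gamma$. The distribution $G_\gamma$ has a density $g_\gamma>0$ with respect to a $\sigma$-finite measure $\lambda$, and $G_\gamma(\psi)=\int\psi g_\gamma\,d\lambda$.

We fit $K=k+m$ states, $m\ge1$, with parameter $\theta=(Q,\gamma_1,\dots,\gamma_K)$. The initial distribution is either fixed, with positive entries, or equal to the stationary distribution $\mu_Q$. The prior $\pi$ is as follows.

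- **(C1)** The rows of $Q$ are independent, and row $i$ is Dirichlet $\mathcal D(\alpha_{i1},\dots,\alpha_{iK})$. For some $0\le p\le k$ and $\bar\alpha\ge\underline\alpha>0$, the off-diagonal $\alpha_{ij}$ equal $\bar\alpha$ if $j\le p$ and $\underline\alpha$ if $j>p$. The $\alpha_{ii}$ are arbitrary positive numbers.
- **(C2)** The $\gamma_j$ are i.i.d., independent of $Q$, with a positive continuous density $\pi_\gamma$.

The column prior has $p\ge1$ and identical rows, with $p=1$ unless stated otherwise. The diagonal prior has $p=0$ and $\alpha_{ii}=\bar\alpha$. The mixture prior chooses between these two with equal probabilities, either once for the whole matrix or row by row. For the mixture prior we put $p=0$ in all formulas.

The fitted and true stationary densities are $f_\theta=\sum_j\mu_Q(j)g_{\gamma_j}$ and $f^*=\sum_a\mu^*(a)g_{\gamma_a^*}$. The posterior predictive density, averaged over the next $H$ observations, is
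$$\hat f_{n,H}=E^\pi\Big[\frac1H\sum_{s=1}^H\sum_jQ^s(X_n,j)\,g_{\gamma_j}\Bigm|Y_{1:n}\Big],\qquad \hat f_{n,\infty}=E^\pi[f_\theta\mid Y_{1:n}].$$
We write $U_n\lessapprox V_n$ if $P^*(U_n\le(\log n)^CV_n)\to1$ for some $C$, and $U_n\approx V_n$ if this holds in both directions.

## 2 Asymptotic behaviour of the long-run forecast

Let $\Delta(\gamma)=\min(1,\min_a|\gamma-\gamma_a^*|^2)$. We make two assumptions.

- **A1** *Regularity.* Near each $\gamma_a^*$, the map $\gamma\mapsto g_\gamma$ is twice continuously differentiable into $L_1(\lambda)$, and $|\log g_\gamma-\log g_{\gamma_a^*}|\le|\gamma-\gamma_a^*|M$. Here $M\ge1$ is a function with a finite exponential moment under every $G_{\gamma_a^*}$.
- **A2** *Strong identifiability.* The functions $g_{\gamma_a^*}$ and the coordinates of $\nabla g_{\gamma_a^*}$, $a\le k$, are linearly independent. There is a bounded function $\psi_0$ with $G_{\gamma_a^*}(\psi_0)=0$ for all $a$ and $G_\gamma(\psi_0)\ge\Delta(\gamma)$ for all $\gamma$.

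Both hold for $\mathcal N(\gamma,I_d)$ emissions with $\Gamma=\mathbb R^d$. To find $\psi_0$, expand $\prod_a(1-e^{-|\gamma-\gamma_a^*|^2/(4k)})$. Every term is a multiple of some $e^{-t|\gamma-x|^2}$ with $0\le t\le1/4$, which is the $G_\gamma$-mean of a bounded function. For Poisson emissions with mean $\gamma$, use $\prod_a(e^{-\gamma/(2k)}-e^{-\gamma_a^*/(2k)})^2$ and $e^{-t\gamma}=G_\gamma((1-t)^y)$.

**Theorem 2.1.** *Assume A1, A2 and $2k\underline\alpha<d$. Let the prior satisfy (C1)–(C2) or be the mixture prior, with either initial distribution. Put*
$$\nu_{\rm in}=\tfrac12(K-1)\underline\alpha,\qquad \nu_{\rm out}=p\bar\alpha+(K-1-p)\underline\alpha,\qquad \kappa=\nu_{\rm in}+\nu_{\rm out}.$$

*(i) There is $\epsilon_0>0$ such that, for every sequence with $n^{-1/2}\log^4n\le\epsilon_n\le\epsilon_0$,*
$$\pi\big(\|f_\theta-f^*\|_1>\epsilon_n\mid Y_{1:n}\big)\approx n^{-\nu_{\rm in}}(n\epsilon_n)^{-\nu_{\rm out}} .$$

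*(ii) For every sequence of horizons $n\le H_n\le\infty$,*
$$\|\hat f_{n,H_n}-f^*\|_1\approx n^{-\min(1/2,\,\kappa)} .$$

The condition $2k\underline\alpha<d$ is weaker than the condition on $\underline\alpha$ in Theorem 2.1 of van Havre et al. It is an emptying regime for all these priors (see the end of Appendix A). By (i), typical draws have parametric accuracy under each of them. The priors differ in the tail, which is of Pareto type with index $\nu_{\rm out}$, and this tail can dominate the forecast.

**Column prior.** The forecast has the parametric rate if and only if
$$\bar\alpha\ \ge\ \tfrac12-\tfrac12(3K-5)\underline\alpha .$$
Thus $\bar\alpha\ge1/2$ suffices for every $K$. This supports the value $\bar\alpha=1$ that van Havre et al. preferred on empirical grounds.

**Diagonal prior.** Here $\kappa=\frac32(K-1)\underline\alpha$, and $\bar\alpha$ plays no role. The rate is parametric if and only if $\underline\alpha\ge1/(3(K-1))$. For $d=1$, every value allowed by the conservative rule $\underline\alpha<d/(2(K^2-3K+4))$ of van Havre et al. falls below this threshold.

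**Mixture prior.** Mixing the two priors gives the worse of the two rates. Putting $\bar\alpha$ both on the diagonal and in the first column gives the better one, since the $\alpha_{ii}$ are free in (C1).

The table uses $\underline\alpha=0.001$ and $d=1$. Its second column is quoted from van Havre et al., and the last two follow from Theorem 2.1.

| $K$ | Earlier sufficient $\bar\alpha$ for emptying | Smallest $\bar\alpha$ for a parametric forecast, column prior | Forecast rate, diagonal or mixture prior |
|---|---|---|---|
| 3 | 36.32 | 0.498 | $n^{-0.003}$ |
| 5 | 543.38 | 0.495 | $n^{-0.006}$ |
| 10 | 15,498.38 | 0.4875 | $n^{-0.0135}$ |

The loss also appears at shorter horizons. For $\sqrt n\le H_n\le n$ we prove
$$\|\hat f_{n,H_n}-f^*\|_1\gtrapprox n^{-1-\nu_{\rm in}}H_n^{1-\nu_{\rm out}}.\tag{2.1}$$

We now outline the proof, which is given in Appendix A. In a typical draw, the extra states are entered with probability about $n^{-1/2}$. One of them can be turned into a *trap*, which the sample does not visit and which holds the chain for a time $T$.

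To avoid the trap, the entry probability from each of the $k$ true states must fall from $n^{-1/2}$ to $n^{-1}$. The entry probability from each of the other $m-1$ extra states must fall from $1$ to $n^{-1/2}$. Each of these $K-1$ changes costs a factor $n^{-\underline\alpha/2}$ of prior mass. Making all exits of order $1/T$ costs $T^{-\nu_{\rm out}}$, as for exit times of random walks in Dirichlet environment (Tournier, 2009). The likelihood barely changes, while the trap receives stationary weight of order $T/n$.

The main difficulty is to show that no other configuration is cheaper, without any assumption on the mixing of the fitted chain. As in Rousseau and Mengersen (2011), we compare prior masses, but we do so on hidden paths. Lemma A.2 obtains the dimensional penalty by shifting transition counts around cycles. Lemma A.3 uses the Poisson equation to locate a trap whenever the long-run error is large.

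## 3 Hyperparameters that decrease with the sample size

Now take $\underline\alpha=\alpha_0/n$, with $\alpha_0$ and $\bar\alpha$ fixed. All hyperparameters outside the first column (column prior) or off the diagonal (diagonal prior) equal $\underline\alpha$.

Give each directed edge $(i,j)$, $i\ne j$, a weight $E_{ij}$. The weight is zero if $i,j\le k$, and the other weights are independent standard exponentials. Let $\varpi$ be the probability that a lightest spanning tree oriented towards its root has its root in $\{1,\dots,k\}$. All weight configurations are possible, so $0<\varpi<1$. By symmetry, $\varpi=1/2$ if $K=k+1$, and $\varpi=1/K$ if $k=1$.

**Theorem 3.1.** *Assume A1 and A2, and let $\underline\alpha=\alpha_0/n$.*

*(i) Under the column prior with either initial distribution, and under the diagonal prior with initial distribution $\mu_Q$, we have $\|\hat f_{n,\infty}-f^*\|_1\lessapprox n^{-1/2}$.*

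*(ii) Under the diagonal prior with a fixed initial distribution,*
$$\hat f_{n,\infty}\longrightarrow \varpi f^*+(1-\varpi)\int g_\gamma\,\pi_\gamma(\gamma)\,d\gamma\ \ne f^*$$
*in $L_1$, in $P^*$-probability.*

In case (ii), with posterior probability tending to $1-\varpi$, nearly all the stationary weight sits on a state to which no observation is allocated. The transition probabilities responsible are exponentially small in $n$. The effect therefore concerns reported stationary distributions rather than forecasts at ordinary horizons.

The factor $\mu_Q(X_1)$ in the stationary likelihood removes these draws. Dropping it makes the Gibbs update of $Q$ conjugate, but here the resulting error does not vanish. The proof is in Appendix B.

## 4 Discussion

Emptying the extra states and removing them from forecasts are different requirements. A small $\underline\alpha$ secures the first. For fixed hyperparameters, the second depends on the prior weight attached to entering and leaving an extra state. The diagonal prior puts its large hyperparameter on staying, which contributes to neither.

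Two choices meet both requirements for every $K^*<K$. One is the column prior with $\bar\alpha\ge1/2$ and $\underline\alpha<d/(2(K-1))$, with any fixed extra weight on the diagonal. The other is the diagonal prior with $1/(3(K-1))\le\underline\alpha<d/(2(K-1))$.

The results are asymptotic, and we have not tracked constants or powers of $\log n$. We have no upper bound matching (2.1) for horizons shorter than $n$. Assumption A2 excludes Gaussian emissions with both mean and variance unknown.

## References

Birkhoff, G. (1957). Extensions of Jentzsch's theorem. *Trans. Amer. Math. Soc.* 85, 219–227.

Boys, R. J., Henderson, D. A. and Wilkinson, D. J. (2000). Detecting homogeneous segments in DNA sequences by using hidden Markov models. *J. R. Stat. Soc. C* 49, 269–285.

Fox, E. B., Sudderth, E. B., Jordan, M. I. and Willsky, A. S. (2008). An HDP-HMM for systems with state persistence. *Proc. ICML*, 312–319.

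Freidlin, M. I. and Wentzell, A. D. (1984). *Random Perturbations of Dynamical Systems*. Springer.

Gassiat, E. and Rousseau, J. (2014). About the posterior distribution in hidden Markov models with unknown number of states. *Bernoulli* 20, 2039–2075.

Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *Ann. Statist.* 28, 500–531.

Han, Y., Jiang, T. and Wu, Y. (2024). Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes. *Proc. COLT*.

Le Gland, F. and Oudjane, N. (2004). Stability and uniform approximation of nonlinear filters using the Hilbert metric and application to particle filters. *Ann. Appl. Probab.* 14, 144–187.

Pham, T., Le, D., Rinaldo, A. and Ho, N. (2026). The statistical geometry of latent recovery in hidden Markov models. arXiv:2611.00680.

Rousseau, J. and Mengersen, K. (2011). Asymptotic behaviour of the posterior distribution in overfitted mixture models. *J. R. Stat. Soc. B* 73, 689–710.

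Tournier, L. (2009). Integrability of exit times and ballisticity for random walks in Dirichlet environment. *Electron. J. Probab.* 14, 431–451.

van Havre, Z., Rousseau, J., White, N. and Mengersen, K. (2016). Overfitting hidden Markov models with an unknown number of states. arXiv:1602.02466.

Vernet, E. (2015). Non parametric hidden Markov models with finite state space: posterior concentration rates. arXiv:1511.08624.

Whittle, P. (1955). Some distribution and moment formulae for the Markov chain. *J. R. Stat. Soc. B* 17, 235–242.

## Appendix A: Proof of Theorem 2.1

Throughout, $n$ is large, and $c,C$ are positive constants that do not depend on $n$ or $\theta$. A sequence is *negligible* if it is $O(n^{-A})$ for every $A$. Put
$$D=k(k-1+d),\qquad z_n=n^{-(D+km\underline\alpha)/2},\qquad b_n=\sqrt n\log n .$$

Let $f_n^*$ be the true density of $Y_{1:n}$. For an event $A$ concerning $(\theta,X_{1:n})$, define
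$$Z_n(A)=\frac1{f_n^*(Y_{1:n})}\int\sum_{x_{1:n}}1_A\,f_n(Y_{1:n},x_{1:n}\mid\theta)\,\pi(d\theta).$$
With $Z_n$ the total mass, $\pi(A\mid Y_{1:n})=Z_n(A)/Z_n$. Let $\mathbb P$ be the joint law of $(\theta,X,Y)$ when $\theta\sim\pi$ and $X_1$ is uniform. For either initial distribution and any set $\mathcal T$ of samples,
$$E^*[1_{\mathcal T}Z_n(A)]\le K\,\mathbb P(A,\mathcal T).\tag{A.1}$$

The mixture prior is treated one Dirichlet component at a time. The upper bounds for $p=0$ use only that $\alpha_{ij}\ge\underline\alpha$ for $i\ne j$. The lower bounds use the diagonal component.

### A.1 What the data impose on the hidden path

Let $\sigma(\gamma)$ be the index of the nearest $\gamma_a^*$, and put $v(\gamma)=(\gamma-\gamma^*_{\sigma(\gamma)})1_{\Delta(\gamma)<1}$. We call $\sigma(\gamma_j)$ the *label* of state $j$. By A1,
$$\|g_\gamma-g_{\gamma_a^*}-v(\gamma)^T\nabla g_{\gamma_a^*}\|_1\le C\Delta(\gamma),\qquad a=\sigma(\gamma).$$
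By A2 there are bounded functions $\psi_a$ and $\dot\psi_a$, the latter $\mathbb R^d$-valued, that form a dual basis to the $g_{\gamma_a^*}$ and $\nabla g_{\gamma_a^*}$. Hence
$$G_\gamma(\psi_a)=1_{\sigma(\gamma)=a}+O(\Delta(\gamma)),\qquad G_\gamma(\dot\psi_a)=v(\gamma)1_{\sigma(\gamma)=a}+O(\Delta(\gamma)).\tag{A.2}$$
Let $\Psi$ consist of $\psi_0$, the $\psi_a-\mu^*(a)$ and the coordinates of the $\dot\psi_a$. All have mean zero under $P^*$. The preceding displays and A2 give, for every probability vector $w$,
$$c\sum_jw_j\Delta(\gamma_j)\le\Big\|\sum_jw_jg_{\gamma_j}-f^*\Big\|_1\le C\max_{\psi\in\Psi}\Big|\sum_jw_jG_{\gamma_j}(\psi)\Big|.\tag{A.3}$$

Put $L=Kk+1$. Let $\mathcal T_n$ be the set of samples such that

- $|\sum_{t\in I}\psi(Y_t)|\le b_n$ for every $\psi\in\Psi$ and every interval $I\subset\{1,\dots,n\}$;
- $|\sum_{t=0}^{n-L}\prod_{l=1}^L\psi_{\omega_l}(Y_{t+l})-nP^*(X_{1:L}=\omega)|\le b_n$ for every word $\omega\in\{1,\dots,k\}^L$.

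The functional central limit theorem for uniformly ergodic chains gives $P^*(\mathcal T_n)\to1$.

Let $N_j$ count the visits of $X_{1:n}$ to $j$. Let $N=(N_{ij})$ count its transitions, with row sums $N_{i\cdot}$. Edges may be loops, and an edge is *heavy* if $N_{ij}\ge c_0n$. Put $r=C_1b_n/n$. For a $k$-tuple of states $S=(s_1,\dots,s_k)$, let $\mathcal G(S)$ be the following event.

- **(G1)** $\sum_jN_j\Delta(\gamma_j)\le nr$, and $|\sum_{j:\sigma(\gamma_j)=a}N_jv(\gamma_j)|\le nr$ for each $a$.
- **(G2)** The number of transitions from label $a$ to label $b$ is within $nr$ of $n\mu^*(a)q_{ab}^*$. Every word of length $L$ is the label sequence of a walk along heavy edges.
- **(G3)** $|N_{ij}-N_{i\cdot}q_{ij}|\le nr$ for all $i,j$.
- **(G4)** State $s_a$ has label $a$, and all the $s_a$ lie on one closed heavy walk.

**Lemma A.1.** *For suitable $c_0$ and $C_1$, the $\mathbb P$-probability that $\mathcal T_n$ holds and no $\mathcal G(S)$ holds is negligible, uniformly in the prior.*

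*Proof.* Given $(\theta,X)$, the observations are independent. By the bounded differences inequality, outside a negligible event, each full-sample sum in the definition of $\mathcal T_n$ is within $b_n$ of its conditional mean. The function $\psi_0$ gives the first part of (G1), and (A.2) then gives the second.

By (A.2) again, each word $\omega$ occurs $nP^*(X_{1:L}=\omega)+O(b_n)$ times in the label sequence. Summing over words gives the first part of (G2). One of the at most $K^L$ state sequences with labels $\omega$ occurs at least $c_0n$ times, which gives the second part. Azuma's inequality gives (G3).

Now take a simple cycle of labels, possibly a loop, and go round it $K$ times. The resulting word has at most $L$ letters. A heavy walk with these labels is at the starting point of the cycle $K+1$ times, and two of the corresponding states coincide. Therefore
$$\text{some positive number of turns of each simple cycle lifts to a closed heavy walk.}\tag{A.4}$$
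The cycle $(1,\dots,k)$ gives (G4). ∎

On $\mathcal G(S)$ we have $N_{i\cdot}\ge c_0n$ for $i\in S$, and $q_{ij}\ge c_0/2$ on heavy edges. By (G3) and (G1),
$$q_{il}\le C(N_l/n+r)\le Cr/\Delta(\gamma_l),\qquad i\in S,\ l\notin S.\tag{A.5}$$

### A.2 The dimensional penalty

A set of nonnegative matrices is *decreasing* if it is stable under lowering entries. Let $\operatorname{supp}N$ be the set of edges used by the path.

**Lemma A.2.** *Let $\mathcal B$ be a decreasing set, which may depend on $(\gamma_l)_{l\notin S}$. Let $\mathcal F$ be a family of edge sets. Then*
$$\mathbb P(\mathcal G(S),\,Q\in\mathcal B,\,\operatorname{supp}N\in\mathcal F)\le Cr^D\,\mathbb P(Q/9\in\mathcal B,\,\operatorname{supp}N\in\mathcal F)+Ce^{-cn}.$$
*The constants are uniform over Dirichlet hyperparameters that are bounded above.*

*Proof.* Fix $(\gamma_l)_{l\notin S}$. This fixes $\mathcal B$ and, on $\mathcal G(S)$, all the labels. The $\gamma_{s_a}$ are independent of $(Q,X)$. Since $N_{s_a}\ge c_0n$, (G1) confines each of them to a ball of radius $r/c_0$ near $\gamma_a^*$, whose centre is determined by $X$ and the fixed parameters. This gives a factor $Cr^{kd}$. It remains to obtain $r^{k(k-1)}$ from (G2).

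Fix $X_1$, $X_n$ and the set $E$ of heavy edges. Let $\mathcal N$ be the set of corresponding count matrices that satisfy (G2). A *circulation* is a real function on edges whose inflow and outflow agree at every vertex. Summing over states with equal labels maps circulations on $E$ to circulations on the complete graph of labels, and preserves the total. By (A.4) this map is onto, because simple cycles span its target.

The label circulations with total zero form a space of dimension $k(k-1)$. We can therefore choose integer circulations $\zeta_1,\dots,\zeta_{k(k-1)}$ on $E$, each with total zero, whose images are linearly independent. Consider the shifts
$$\zeta=\lceil C_2nr\rceil\sum_lt_l\zeta_l,\qquad t_l\in\mathbb Z,\quad |t_l|\le c_2/r .$$
For $C_2$ large, the first part of (G2) makes the sets $\mathcal N+\zeta$ disjoint. For $c_2$ small, all entries of $\zeta$ are at most $c_0n/2$ in absolute value. There are at least $cr^{-k(k-1)}$ shifts.

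We use the formula of Whittle (1955). The number of paths with given endpoints and a compatible count matrix $N$ is
$$\frac{\prod_iN_{i\cdot}!}{\prod_{i,j}N_{ij}!}\sum_{\tau}\prod_{(i,j)\in\tau}\frac{N_{ij}}{N_{i\cdot}},$$
where $\tau$ runs over the trees spanning the visited states and oriented towards $X_n$. Each such path has probability $K^{-1}\prod_{i,j}(\alpha_{ij})_{N_{ij}}/\prod_i(\alpha_{i\cdot})_{N_{i\cdot}}$, in rising factorials.

The matrix $N+\zeta$ is compatible with the same endpoints and length, and has the same support. Each entry or row sum that changes is of order $n$ and changes by a factor in $[1/2,3/2]$. The quantity $(\alpha)_x/x!$ then changes by a bounded factor, and so does every term of the tree sum. Hence $\mathbb P(N)\le C\,\mathbb P(N+\zeta)$, with the endpoints fixed.

Given the counts $N$, write $q_{ij}=W_{ij}/W_{i\cdot}$ with independent gamma variables of shapes $\alpha_{ij}+N_{ij}$. Define $W'$ and $Q'$ in the same way from $N+\zeta$, with $W'=W$ off $E$. With probability $1-O(e^{-cn})$, all ratios $W'_{ij}/W_{ij}$ lie in $[1/3,3]$, so that $Q'\le9Q$ entrywise. Thus, for every shift,
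$$\mathbb P(N\in\mathcal N,\,Q\in\mathcal B,\,\operatorname{supp}N\in\mathcal F)\le C\,\mathbb P(N\in\mathcal N+\zeta,\,Q/9\in\mathcal B,\,\operatorname{supp}N\in\mathcal F)+Ce^{-cn}.$$
Average over the shifts, and sum over the finitely many choices of $X_1$, $X_n$ and $E$. ∎

For fixed hyperparameters and a decreasing set $\mathcal B$, we also have
$$\pi(Q\in\mathcal B)\le C\int_{\mathcal B\cap[0,1]^{K\times K}}\prod_{i,j}x_{ij}^{\alpha_{ij}-1}\,dx.\tag{A.6}$$
Indeed, in the gamma representation of the prior, the row sums of $W$ are independent of $Q$. When they are all at most one, $Q\in\mathcal B$ implies $W\in\mathcal B$.

### A.3 A large error requires a trap

Let $R(\theta)$ be the supremum of $\|\sum_jw_jg_{\gamma_j}-f^*\|_1$ over $w=\mu_Q$ and over all $w=H^{-1}\sum_{s=1}^HQ^s(i,\cdot)$ with $H\ge n$ and $i\le K$.

**Lemma A.3.** *We have $\mathbb P(\mathcal T_n)\le(\log n)^Cz_n$. Uniformly in $n^{-1/2}\log^4n\le\epsilon\le2$,*
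$$\mathbb P(R>\epsilon,\mathcal T_n)\le(\log n)^C z_n\,n^{-\nu_{\rm in}}(n\epsilon)^{-\nu_{\rm out}}.$$

*Proof.* Apply Lemma A.2 and (A.6) to the constraints (A.5). This gives
$$\mathbb P(\mathcal G(S))\le Cr^{D+km\underline\alpha}\Big(\int\Delta^{-k\underline\alpha}\,\pi_\gamma\Big)^m+Ce^{-cn}.\tag{A.7}$$
The integral is finite because $2k\underline\alpha<d$. With Lemma A.1, this proves the first claim. For the second, fix $S$ and $\psi\in\Psi$, and put $o=s_1$.

*Step 1: the Poisson equation.* Given $\theta$, let $u(j)$ be the expected sum of $\psi(Y_t)$ before the first visit to $o$, starting from $j$. Thus $u(o)=0$. Let $U=\max_j|u(j)|$, and let $\xi$ be the expected sum over one excursion from $o$. The Markov property gives
$$G_{\gamma_j}(\psi)=u(j)-(Qu)(j)+\xi1_{j=o}.\tag{A.8}$$
Telescoping and using (A.3), we obtain $R\le C\max_\psi(|\xi|+U/n)$.

*Step 2: excursions.* Call a piece of trajectory *bad* if it has at least $n$ steps, or if the sum of $\psi(Y_t)$ over some interval in it exceeds $b_n$ in absolute value. Let $\beta$ be the probability that an excursion from $o$ is bad. Given $\theta$, the excursions are i.i.d. On $\mathcal T_n\cap\mathcal G(S)$, the first $n_0=\lfloor c_0n\rfloor-1$ of them are complete and none is bad. This has probability at most $(1-\beta)^{n_0}$. Outside a negligible event, we may therefore assume $\beta\le\log^2n/n$.

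Stop each excursion when it ends or first becomes bad, and let $\xi'$ be the sum of $\psi(Y_t)$ up to that time. Then $|\xi'|\le2b_n$, and the strong Markov property gives $|\xi|\le|E_\theta\xi'|+\beta U$.

On $\mathcal T_n\cap\mathcal G(S)$, the random walk with increments $\xi'$ stays in $[-b_n,b_n]$ for $n_0$ steps. By Wald's identity, its mean exit time from any point of this interval is at most $4b_n/|E_\theta\xi'|$. So it leaves during each block of $\lceil8b_n/|E_\theta\xi'|\rceil$ steps with probability at least $1/2$. Outside a negligible event, we may therefore assume $|E_\theta\xi'|\le b_n\log^2n/n$. Consequently
$$R\le C\max_\psi\,(b_n+U)\log^2n/n .$$
If $R>\epsilon$, then for some $\psi$ we have $U\ge T:=cn\epsilon/\log^2n$, where $8b_n\le T\le n$. Fix this $\psi$.

*Step 3: entries.* Call $l$ *deep* if $|u(l)|\ge U/2$. Start from a deep state, and stop on reaching $o$ or when the trajectory becomes bad. Then
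$$U/2\le2b_n+U\,P_\theta(\text{bad before reaching }o),$$
so this probability is at least $1/4$. Hence an excursion from $o$ visits a given deep state with probability at most $4\beta$.

By (G4), an excursion reaches each $i\in S$ with probability at least $c$. So no state of $S$ is deep, and $q_{il}\le\delta_1:=C\log^2n/n$ for $i\in S$ and $l$ deep. Let $j$ maximise $|u|$. Since $j$ is deep, we also have $q_{ol}q_{lj}\le\delta_1$ for $l\notin S\cup\{j\}$.

*Step 4: exits.* Put $\tilde u=U-|u|\ge0$. By (A.8), $(Q\tilde u)(l)\le\tilde u(l)+C$ for $l\ne o$. At $l=j$ this reads $\sum_lq_{jl}\tilde u(l)\le C$. Hence $q_{jl}\le C/U$ whenever $l$ is not deep. Moreover $q_{lo}U\le\tilde u(l)+C$, so $q_{jl}q_{lo}\le C/U$ for $l\notin S\cup\{j\}$.

*Step 5: prior mass.* Put $\delta_2=C\log^2n/T\ge\delta_1$. Together with (A.5), we have shown that for some $j\notin S$:

- (a) $q_{ij}\le\delta_1$ and $q_{ji}\le\delta_2$ for all $i\in S$;
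- (b) for each $l\notin S\cup\{j\}$, we have $q_{ol}q_{lj}\le\delta_1$, $q_{jl}q_{lo}\le\delta_2$, and $q_{il}\le Cr/\Delta(\gamma_l)$ for $i\in S\setminus\{o\}$;
- (c) every column $l$ has an off-diagonal entry at most $\delta_2$, namely $q_{ol}$ if $l$ is deep and $q_{jl}$ otherwise.

These constraints define a decreasing set, to which we apply Lemma A.2 and (A.6). By (c), replacing all off-diagonal hyperparameters by $\underline\alpha$ in (A.6) leaves a factor $C\delta_2^{p(\bar\alpha-\underline\alpha)}$. The constraints in (a) and (b) involve disjoint sets of entries. For small $\delta$, we have $\int_{[0,1]^2}1_{xy\le\delta}(xy)^{\underline\alpha-1}dx\,dy\le C\delta^{\underline\alpha}\log(1/\delta)$.

After integrating over the $\gamma_l$, the probability is at most
$$(\log n)^C\,r^{D}\,(\delta_1\delta_2)^{(K-1)\underline\alpha}\;r^{(k-1)(m-1)\underline\alpha}\;\delta_2^{\,p(\bar\alpha-\underline\alpha)} .$$
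Since $(k-1)(m-1)=km-(K-1)$, this is at most $(\log n)^Cz_nn^{-\nu_{\rm in}}T^{-\nu_{\rm out}}$. Summing over $S$, $\psi$ and $j$ completes the proof. ∎

### A.4 Lower bounds

From now on $S=\{1,\dots,k\}$. Fix small constants $\delta,\beta_0>0$. Let $\Theta^0$ be the set of $\theta$ such that
$$|\gamma_a-\gamma_a^*|\le n^{-1/2},\qquad |q_{ab}-q_{ab}^*|\le n^{-1/2}\qquad(a\le k,\ 2\le b\le k)\tag{A.9}$$
and such that, for all $a\le k<l$,
$$\tfrac12n^{-1/2}\le q_{al}\le n^{-1/2},\qquad q_{la}\ge\tfrac1{2k},\qquad \sum_{l'>k}q_{ll'}\le\beta_0,\qquad \tfrac\delta2\le|\gamma_l-\gamma_1^*|\le\delta .$$
For $\sqrt n\le T\le n$, define $\Theta^T$ in the same way, except that the conditions on row $K$ and on the entries $q_{aK}$ are replaced by
$$\tfrac1{2n}\le q_{aK}\le\tfrac1n\ \ (a\le k),\qquad q_{lK}\le n^{-1/2}\ \ (k<l<K),\qquad \tfrac1{2T}\le q_{Ki}\le\tfrac1T\ \ (i<K).$$
Since $p\le k$, integrating the Dirichlet densities gives
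$$\pi(\Theta^0)\asymp z_n,\qquad \pi(\Theta^T)\asymp z_n\,n^{-\nu_{\rm in}}T^{-\nu_{\rm out}}.\tag{A.10}$$

Let $G$ be the set of extra states, with $K$ removed in the case of $\Theta^T$. Write $\mu=\mu_Q$. On $\Theta^0$, balancing the flows into and out of $G$ gives $\mu(G)\le Cn^{-1/2}$. On $\Theta^T$, balancing the flows for $G$ and for $K$ gives
$$\mu(G)\le C\big(\mu(S)n^{-1/2}+\mu(K)/T\big),\qquad c\,\mu(S)/n\le\mu(K)/T\le C\big(\mu(S)/n+\mu(G)n^{-1/2}\big).$$
Hence $\mu_Q(K)\asymp T/n$ on $\Theta^T$. On both sets, $\mu_Q(a)\ge c$ for all $a\le k$.

**Lemma A.4.** *For $\Theta'=\Theta^0$ or $\Theta'=\Theta^T$, we have $Z_n(\Theta')\gtrapprox\pi(\Theta')$.*

*Proof.* Let $\tilde f_\theta$ be the sub-probability density of $Y_{1:n}$ obtained by starting from $\mu^*$ on $S$ and keeping only the paths that stay in $S\cup G$. For either initial distribution, the likelihood is at least $c\tilde f_\theta$. We show that
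$$E^*\log(f_n^*/\tilde f_\theta)\le C\qquad\text{on }\Theta'.\tag{A.11}$$
The negative part of this logarithm has mean at most one. Jensen's and Markov's inequalities then give $Z_n(\Theta')\ge\pi(\Theta')/\log n$ with probability tending to one.

Let $\tilde Q$ be the restriction of $Q$ to $S\cup G$. Define
$$\eta_1=\mu^*,\qquad F_t=\sum_i\eta_t(i)g_{\gamma_i},\qquad \varphi_t(i)=\frac{\eta_t(i)g_{\gamma_i}(Y_t)}{F_t(Y_t)},\qquad \eta_{t+1}=\varphi_t\tilde Q .$$
Then $\tilde f_\theta=\prod_tF_t(Y_t)$. Starred symbols denote the same objects for the true model. We have $\eta_t(a)\ge c$ for $a\le k$, with $c$ independent of $\beta_0$.

Put $w_t=\varphi_t(G)$ and $w_0=0$. By A1,
$$w_t\le Ce^{2\delta M(Y_t)}\big(n^{-1/2}+\beta_0w_{t-1}\big).$$
For small $\delta$, the conditional second moment of the exponential factor, given the past, is bounded under $P^*$. Taking $\beta_0$ small gives $\|w_t\|_2\le Cn^{-1/2}$ for all $t$.

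We compare the filters in Hilbert's projective metric, following Le Gland and Oudjane (2004). Let
$$d_t=\max_{a,b\le k}\log\frac{\eta_t(a)\eta_t^*(b)}{\eta_t(b)\eta_t^*(a)}\le C.$$
The projective distance between $\varphi_t|_S$ and $\varphi_t^*$ is at most $d_t+2n^{-1/2}M(Y_t)$. Multiplication by the positive matrix $Q^*$ contracts this distance by a factor $\rho<1$ (Birkhoff, 1957). When $w_t\le1/2$, the entries of $\eta_{t+1}|_S$ are those of $\varphi_t|_SQ^*$ multiplied by $1+O(n^{-1/2}+w_t)$. When $w_t>1/2$, we have $d_{t+1}\le Cw_t$. In both cases
$$d_{t+1}\le\rho d_t+C\big(n^{-1/2}M(Y_t)+w_t\big),$$
so $\|d_t\|_2\le Cn^{-1/2}$. Also $1-\eta_t(S)\le C(n^{-1/2}+w_{t-1})$. It follows that $e_t=\sum_i|\eta_t(i)-\eta_t^*(i)|$ satisfies $E^*e_t^2\le C/n$.

Let $\bar g=\sum_ag_{\gamma_a^*}$. By A1,
$$|F_t-F_t^*|\le C(e_t+n^{-1/2})Me^{\delta M}\bar g,\qquad F_t\ge ce^{-\delta M}\bar g.$$
Moreover $1-\int F_t\le n^{-1}+n^{-1/2}w_{t-1}$. Using $\log x\le x-1$, we get
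$$\int F_t^*\log\frac{F_t^*}{F_t}\le\int\frac{(F_t^*-F_t)^2}{F_t}+1-\int F_t\le C\big(e_t^2+n^{-1}+n^{-1/2}w_{t-1}\big).$$
The right side has mean at most $C/n$. Summing over $t$ proves (A.11). ∎

### A.5 End of the proof

By (A.1), Lemmas A.3 and A.4, and (A.10), we have $Z_n\approx z_n$. Lemma A.3 then gives the upper bound in (i). On $\Theta^T$, (A.3) gives $\|f_\theta-f^*\|_1\ge cT/n$. Taking $T=Cn\epsilon_n$, which is at most $n$ if $\epsilon_0$ is small, gives the lower bound in (i).

For (ii), convexity gives $\|\hat f_{n,H}-f^*\|_1\le E^\pi[R\mid Y_{1:n}]$ for $H\ge n$. Put $\epsilon_1=n^{-1/2}\log^4n$. Integrating the bound of Lemma A.3 over $\epsilon$ and using (A.1) gives
$$E^\pi[R\mid Y_{1:n}]\lessapprox\epsilon_1+n^{-\kappa}\int_{\epsilon_1}^2\epsilon^{-\nu_{\rm out}}d\epsilon\lessapprox n^{-1/2}+n^{-\kappa}.$$

For the lower bound, recall that $\int\psi_0f^*=0$ and $G_\gamma(\psi_0)\ge\Delta(\gamma)\ge0$. So $\|\hat f_{n,H}-f^*\|_1$ is at least a constant times the posterior mean of
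$$\Delta(\gamma_K)\,H^{-1}\sum_{s=1}^Ha_s,\qquad a_s=Q^s(X_n,K),$$
with the limit understood if $H=\infty$.

On $\Theta^0$, every state moves to $S$ with probability at least $1/2$, so $a_s\ge n^{-1/2}/4$ for $s\ge2$. On $\Theta^T$, every state moves to $S\cup\{K\}$ with probability at least $1/2$. Thus $Q^s(X_n,S)\ge1/2-a_s$, and
$$a_{s+1}\ge(1-K/T)\,a_s+1/(4n),\qquad s\ge1 .$$
Hence $a_s\ge cT/n$ for $s\ge T/2$. Taking $T=\min(H,n)$ and using Lemma A.4 with (A.10) proves the lower bound in (ii), and also (2.1). ∎

Finally we check that the extra states are emptied. Fix $\eta>0$. Restricting one integral in (A.7) to $\{\Delta\le n^{-\eta}\}$ gains a factor $Cn^{-\eta(d/2-k\underline\alpha)}$. With posterior probability tending to one, there are therefore $m$ states with $\Delta(\gamma_l)>n^{-\eta}$. By (A.3) and (i), their total stationary weight is at most $Cn^{-1/2+\eta}\log^4n$.

## Appendix B: Proof of Theorem 3.1

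Lemmas A.1 and A.2 still apply, since their constants are uniform as $\underline\alpha\to0$. Put $z_n'=n^{-D/2}\underline\alpha^{k(k-1)}$.

*Step 1: the denominator.* Impose (A.9), together with $q_{al}\le e^{-2/\underline\alpha}$ and $q_{l1}\ge e^{-1/\underline\alpha}$ for $a\le k<l$. The normalising constant of each Dirichlet row is of order $\underline\alpha^{K-1}$, and $\int_0^{e^{-2/\underline\alpha}}q^{\underline\alpha-1}dq=e^{-2}/\underline\alpha$. Each of the first $k$ rows therefore has prior probability of order $(\underline\alpha n^{-1/2})^{k-1}$. The other rows have probability bounded below.

Flow balance gives $\mu_Q(a)\ge c$ for $a\le k$. The proof of Lemma A.4, with $G=\emptyset$, now gives $Z_n\gtrapprox z_n'$ for both priors and both initial distributions.

*Step 2: the path.* Call an edge *costly* if its hyperparameter is $\underline\alpha$. Under $\mathbb P$, the successive departures from each state form independent Pólya sequences. A given costly edge first appears at the $t$-th departure with conditional probability at most $\underline\alpha/(\bar\alpha+t-1)$. So the probability of using at least $J$ costly edges is at most $(C\underline\alpha\log n)^J$.

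On $\mathcal G(S)$ at least $k(k-1)$ costly edges are used, and equality determines the structure of the path.

- *Diagonal prior.* Each pair of distinct labels needs a costly edge. If there are no other costly edges, each such pair has a unique lift. Lifting the words $abc$ with $a\ne b\ne c$ shows that all endpoints of these lifts with label $b$ coincide. So the path stays in $S$.
- *Column prior.* Let $a_0$ be the label of state $1$. Each pair $(a,b)$ with $b\ne a_0$ needs a costly edge. If there are no others, these lifts are unique, and state $1$ is the only state with label $a_0$ that is ever entered. Lifting the word $abb$ shows that only one state with label $b$ is entered. So $1\in S$, the path stays in $S$ from time $2$, and $X_2=1$ if $X_1\notin S$.

Call a path *regular* if it has this structure for some $S$ and uses every edge inside $S$. Let $\mathcal R$ be the event that $X$ is regular and the corresponding $\mathcal G(S)$ holds. Lemmas A.1 and A.2 give
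$$\mathbb P(\mathcal T_n)\le(\log n)^Cz_n',\qquad \mathbb P(\mathcal T_n\setminus\mathcal R)\le(\log n)^Cz_n'/n.\tag{B.1}$$

On $\mathcal R$, conditions (G1)–(G3) show that the emission parameters and transition probabilities within $S$ are within $Cr$ of the truth. They also give $q_{il}\le Cr$ for $i\in S$, $l\notin S$. Since $I-Q^*$ is invertible on vectors with sum zero,
$$\|f_\theta-f^*\|_1\le C\big(r+\mu_Q(S^c)\big)\qquad\text{on }\mathcal R.\tag{B.2}$$
Below we use that $Q$ and $Y$ are independent given $X$ under $\mathbb P$.

*Step 3: the column prior.* Given a regular path, $\mathbb E[1-q_{l1}\mid X]\le C/n$ for $l\notin S$. So all these $q_{l1}$ exceed $1/2$, except with conditional probability $O(1/n)$. In that case flow balance gives $\mu_Q(S^c)\le Cr$ on $\mathcal R$. By (B.1) and (B.2),
$$\mathbb E[\|f_\theta-f^*\|_1;\mathcal T_n]\le(\log n)^Cn^{-1/2}z_n' .$$
With (A.1) and Step 1, this proves (i) for the column prior.

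*Step 4: the diagonal prior.* Given a regular path, write $q_{ij}=W_{ij}/W_{i\cdot}$ as before. For $i\ne j$ not both in $S$, we can write $W_{ij}=W'_{ij}e^{-E_{ij}/\underline\alpha}$. Here $W'_{ij}$ is gamma with shape $1+\underline\alpha$, and $E_{ij}$ is an independent standard exponential. Put $E_{ij}=0$ inside $S$. With probability $1-O(1/n)$,
$$\log q_{ij}=-E_{ij}/\underline\alpha+O(\log n)\qquad\text{for all } i\ne j.$$

The Markov chain tree theorem (Freidlin and Wentzell, 1984, Chapter 6) states that $\mu_Q(j)$ is proportional to $\sum_\tau\prod_{(i,l)\in\tau}q_{il}$, the sum being over spanning trees oriented towards $j$. Hence $\mu_Q(j)$ is proportional to $\exp(-V_j/\underline\alpha+O(\log n))$, where $V_j$ is the least weight of such a tree. The $V_j$ with $j\in S$ are equal, since the root can be moved within $S$ at no cost.

Take two trees with different roots, the first of them rooted at some $l\notin S$. Only the second contains an edge leaving $l$, so the difference of their weights has a density bounded by one. With probability $1-O(\log n/n)$, the smallest of the values $V_{s_1}$ and $(V_l)_{l\notin S}$ is therefore separated from the others by $C\underline\alpha\log n$, for any fixed $C$. Then $\mu_Q$ gives mass at least $1-1/n$ either to $S$ or to a single state outside $S$. The first case has probability $\varpi+o(1)$.

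Suppose the initial distribution is fixed. By (B.1) and Step 1, $\mathcal R$ has posterior probability tending to one. Given a regular path and the data, $Q$ has the law just described, and the unvisited $\gamma_l$ are independent draws from $\pi_\gamma$, independent of $Q$. In the first case $f_\theta=f^*+o(1)$ in $L_1$, by (B.2). In the second, $f_\theta=g_{\gamma_l}+o(1)$ for an unvisited state $l$. Averaging gives the limit in (ii). It differs from $f^*$ because its integral against $\psi_0$ is positive.

Suppose instead that the initial distribution is $\mu_Q$. On a regular path $X_1\in S$, and the dichotomy above gives $\mathbb E[\mu_Q(S)\mu_Q(S^c)\mid X]\le C\log n/n$. By (B.1) and (B.2),
$$E^*\big[1_{\mathcal T_n}Z_n\,E^\pi[\|f_\theta-f^*\|_1\mid Y_{1:n}]\big]=K\,\mathbb E\big[\mu_Q(X_1)\|f_\theta-f^*\|_1;\mathcal T_n\big]\le(\log n)^Cn^{-1/2}z_n' .$$
Together with Step 1, this completes the proof of (i). ∎
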